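\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\lip}{lip}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\begin{center}
{\LARGE Slope determination of star-shaped functions\\[4pt]
and the geometry of the norm}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent\textbf{Abstract.} Let $X$ be a real Banach space of dimension at
least two. Consider the continuous functions on $X$ that have finite metric
slope and are nondecreasing along the rays issued from the origin. We show that
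the slope alone determines these functions, up to a constant, if and only if
$X$ is a Hilbert space or a plane. On every other space we construct a
counterexample made of coercive Lipschitz functions. Within this class the slope
always determines $f-f(0)$ up to a factor $2$, and we compute the optimal factor
for infinite-dimensional $L^p$ spaces.

\vspace{0.4cm}

\noindent\textbf{Key words} Metric slope, determination of a function,
star-shaped sublevel set, minimal projection, Whitney arc.

\vspace{0.4cm}

\noindent\textbf{AMS Subject Classification} \textit{Primary} 49J52;
\textit{Secondary} 35F21, 46B20, 46C15

\section{Introduction}

For a real-valued function $f$ on a metric space $(M,d)$, the quantity
\[
|\nabla f|(x)=\limsup_{y\to x}\frac{(f(x)-f(y))^{+}}{d(x,y)},
\]
set to $0$ at isolated points, is the \emph{metric slope} of $f$ at $x$. Its
zeros form the critical set $\mathrm{Crit}(f)$. There are two kinds of results
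that recover a function from its slope.

The first kind assumes convexity. Two continuous convex functions that are
bounded from below and have the same slope differ by a constant. This was proved
in Hilbert spaces in \cite{BCD,PSV} and in all Banach spaces in \cite{TZ}. See
\cite{IZ} for an approach through Ekeland's principle, and \cite{BDL} for a
convexity criterion in terms of the slope. The second kind replaces convexity by
compactness and a boundary condition.

\begin{theorem}[Daniilidis--Salas {\cite[Theorem 2.4]{DS}}]\label{thm:DS}
Let $f,g:M\to\R$ be continuous with compact sublevel sets, for some topology on
$M$. If $|\nabla f|=|\nabla g|<+\infty$ on $M$ and $g-f$ is constant on
$\mathrm{Crit}(f)$, then $g-f$ is constant.
\end{theorem}

This theorem has been extended to abstract descent moduli in \cite{DMS}, and to
complete metric spaces in \cite{DLS}. Both extensions keep the condition on the
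critical set, and the latter replaces compactness by a further condition along
asymptotically critical sequences.

We ask how far beyond convexity one can go with no compactness and no boundary
condition. The two examples that justify these hypotheses in \cite{DS} consist
of quasiconvex functions. In \cite[Example 3.1]{DS} the functions have no
minimizer, and in \cite[Example 3.2]{DS} they have different minimizers. Both
phenomena are excluded in the following class. Throughout, $X$ is a real Banach
space with $\dim X\ge2$.

\begin{definition}[star-shaped function]
A function $f:X\to\R$ is \emph{star-shaped} if $f(sx)\le f(x)$ for all $x\in X$
and $s\in[0,1]$. It is \emph{strictly star-shaped} if the inequality is strict
whenever $x\neq0$ and $s<1$.
\end{definition}

These functions are called star quasiconvex in \cite{KL}. They include all
quasiconvex functions that attain their minimum at $0$, and they may have many
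critical points. For continuous star-shaped $f$ and $g$ we study the implication
\begin{equation}\label{eq:imp}
|\nabla f|=|\nabla g|<+\infty\ \text{ on }X\quad\Longrightarrow\quad
g-f\ \text{ is constant}.
\end{equation}
To measure its failure, let $\Delta(X)$ be the least $\Delta\in[1,+\infty]$ such
that
\[
g-g(0)\le\Delta\,\big(f-f(0)\big)
\]
for all continuous star-shaped $f,g$ with the same finite slope. Thus
\eqref{eq:imp} holds exactly when $\Delta(X)=1$.

Unlike the results quoted above, the answer depends on the norm. We prove that
\eqref{eq:imp} holds if and only if $\dim X=2$ or the norm comes from an inner
product. We also show that $\Delta(X)\le2$, and we compute $\Delta(X)$ for
infinite-dimensional $L^p$ spaces.

Most of the work goes into the lower bound for $\Delta(X)$. We use a fractal arc
of critical points along which the functions increase. This device goes back to
Whitney \cite{W}, and it is known that failures of Sard's theorem obstruct
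uniqueness for Hamilton--Jacobi equations (see \cite{FFR}, and \cite{STV} for the
role of flat functions in slope equations). The difficulty here is to keep both
functions monotone along every ray while their slopes agree at every point.
Whitney arcs exist in Euclidean spaces too, and there this cannot be done.

Let us introduce the relevant constants. For $e\in X$ and $\varphi\in X^*$ with
$\varphi(e)=1$, let $P_{e,\varphi}x=x-\varphi(x)e$ be the projection onto
$\ker\varphi$ along $e$. For an equivalent norm $\psi$ on $X$, with dual norm
$\psi^*$, put
\[
R_\psi=\sup\{\|P_{e,\varphi}\|:\ \psi(e)=\psi^*(\varphi)=\varphi(e)=1\}.
\]
Operator norms and slopes always refer to the original norm. We set
\[
\kappa(X)=\sup_{e\ne0}\ \inf_{\varphi(e)=1}\|P_{e,\varphi}\|,
\qquad R(X)=\inf_\psi R_\psi .
\]
Taking $\psi=\|\cdot\|$ gives $R(X)\le2$. We call $f$ \emph{coercive} if
$f(x)\to+\infty$ as $\|x\|\to\infty$.

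\section{Main results}

We begin with the upper bound. The estimate of the radial retraction in the next
proof is classical for $\psi=\|\cdot\|$; see \cite{dFK,T}.

\begin{lemma}[key lemma]\label{lem:key}
Let $f$ be star-shaped, let $\psi\ge c\|\cdot\|$ be an equivalent norm, with
$c>0$, and let $\eta>0$. Then $\Phi=f+\eta\psi$ satisfies
\[
|\nabla\Phi|(x)\ge\max\{\eta c,\ |\nabla f|(x)/R_\psi\}
\qquad\text{for every }x\ne0 .
\]
\end{lemma}

\begin{proof}
The first bound follows by moving from $x$ towards $0$. For the second, let $y$
be close to $x$, with $f(y)<f(x)$. It suffices to find $y'$ such that
\[
f(y')\le f(y),\qquad\psi(y')\le\psi(x),\qquad\|y'-x\|\le R_\psi\|y-x\|.
\]
If $\psi(y)\le\psi(x)$, take $y'=y$. Otherwise write $y=(1+s)y'$, with $s>0$ and
$\psi(y')=\psi(x)$. Then $f(y')\le f(y)$, so $y'\neq x$. On the line through $x$
and $y'$, the convex function $\psi$ attains its minimum at some $z\in[x,y']$,
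and $z\ne0$ because $y$ is close to $x$. The Hahn--Banach theorem gives
$\varphi$ with $\psi^*(\varphi)=1$, $\varphi(z)=\psi(z)$ and $\varphi(y'-x)=0$.
Writing $y'-z=\lambda(y'-x)$, with $\lambda\in[0,1]$, we have
\[
y-x=(1+s\lambda)(y'-x)+sz .
\]
Hence $P_{z/\psi(z),\varphi}(y-x)=(1+s\lambda)(y'-x)$, and the required
inequality follows.
\end{proof}

\begin{proposition}[comparison principle]\label{prop:comp}
Let $f,g:X\to\R$ be continuous, with $f$ star-shaped. If $|\nabla g|$ is finite
and $|\nabla g|\le|\nabla f|$ on $X$, then
\[
g-g(0)\le R(X)\,\big(f-f(0)\big).
\]
\end{proposition}

\begin{proof}
Take $\psi,c,\eta,\Phi$ as in Lemma~\ref{lem:key}, and fix $\mu>R_\psi$ and
$x_0\in X$. The set
\[
E=\{y\in X:\ \mu\Phi(y)-g(y)\le\mu\Phi(x_0)-g(x_0)\}
\]
is nonempty and closed, and $\Phi\ge f(0)$. By Ekeland's variational principle
there is $x\in E$ such that
$\Phi(x)-\Phi(y)\le\frac{\eta c}{2}\|x-y\|$ for all $y\in E$.

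Suppose that $x\ne0$. By Lemma~\ref{lem:key} we can choose $a$ with
\[
\max\{\eta c/2,\ |\nabla g|(x)/\mu\}<a<|\nabla\Phi|(x).
\]
Then some $y$ close to $x$ satisfies $\Phi(x)-\Phi(y)>a\|x-y\|$ and
$g(x)-g(y)<\mu a\|x-y\|$. This point lies in $E$, which is a contradiction.
Therefore $0\in E$, that is,
\[
g(x_0)-g(0)\le\mu\big(f(x_0)-f(0)+\eta\psi(x_0)\big).
\]
Let $\eta\searrow0$ and $\mu\searrow R_\psi$, and take the infimum over $\psi$.
\end{proof}

The next theorem is our main result. It is proved in Section~\ref{sec:ex}.

\begin{theorem}[failure of determination]\label{thm:ex}
Let $1\le\mu_0<\kappa(X)$. There exist Lipschitz, coercive, strictly star-shaped
functions $f,g:X\to\R$, with $f(0)=g(0)=0$, such that
\begin{enumerate}
\item[(i)] $|\nabla f|(x)=|\nabla g|(x)$ for every $x\in X$;
\item[(ii)] $\mathrm{Crit}(f)$ consists of the origin and one compact arc;
\item[(iii)] $g(\bar x)>\mu_0f(\bar x)$ for some $\bar x\in X$.
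\end{enumerate}
\end{theorem}

Together with Proposition~\ref{prop:comp}, this gives
\begin{equation}\label{eq:bounds}
\kappa(X)\le\Delta(X)\le R(X)\le2 .
\end{equation}
Note that $\kappa(E)\le\kappa(X)$ for every subspace $E$ of $X$, because
$P_{e,\varphi}$ maps $E$ into itself when $e\in E$.

\begin{theorem}[characterization]\label{thm:char}
Implication \eqref{eq:imp} holds for all continuous star-shaped functions on $X$
if and only if $\dim X=2$ or $X$ is isometric to a Hilbert space. In every other
space it fails for a pair of Lipschitz, coercive, strictly star-shaped
functions.
\end{theorem}

\begin{proof}
In a Hilbert space take $\psi=\|\cdot\|$. The projections defining $R_\psi$ are
then orthogonal, so $R(X)=1$.

In a plane take the antinorm $\psi(x)=\max_{\|w\|\le1}\det(x,w)$ (see
\cite{MS}). If $\psi(e)=\psi^*(\varphi)=\varphi(e)=1$, then
$\varphi=\det(\cdot,w)$ with $\|w\|=1$, and $P_{e,\varphi}x=\det(e,x)\,w$ has
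norm at most $\|x\|$. Again $R(X)=1$.

Any other space contains a three-dimensional subspace $E$ in which the
parallelogram law fails. Suppose that $\kappa(E)=1$. The infimum over $\varphi$
is attained, so for each $e\in E\setminus\{0\}$ some adjoint $P_{e,\varphi}^*$
is a norm-one projection of $E^*$ onto $e^\perp$. Kakutani's theorem \cite{K}
states that a three-dimensional normed space is Euclidean if each of its
two-dimensional subspaces is the range of a norm-one projection. Thus $E^*$, and
hence $E$, would be Euclidean. Consequently $\kappa(X)\ge\kappa(E)>1$, and
Theorem~\ref{thm:ex} applies.
\end{proof}

\begin{corollary}
In a Hilbert space or a normed plane, two continuous quasiconvex functions with
a common minimizer and the same finite slope differ by a constant.
\end{corollary}

The two bounds in \eqref{eq:bounds} also meet in the Lebesgue spaces. Let $C_p$
be the norm of the operator $h\mapsto h-\int_0^1h$ on $L^p[0,1]$. Then
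$C_1=C_\infty=2$, and Franchetti \cite{F} (see also \cite{SS}) proved that, for
$1<p<\infty$,
\[
C_p=\max_{0\le a\le1}\big(a^{p-1}+(1-a)^{p-1}\big)^{\frac1p}
\big(a^{\frac1{p-1}}+(1-a)^{\frac1{p-1}}\big)^{1-\frac1p}.
\]
The link of $C_p$ with minimal projections and the radial retraction is also due
to \cite{F}. We include the short argument that we need.

\begin{corollary}[optimal factor]\label{cor:Lp}
If $X$ is an infinite-dimensional $L^p$ space, $1\le p\le\infty$, then
$\Delta(X)=C_p$.
\end{corollary}

\begin{proof}
The space $X$ contains every $\ell_p^n$ isometrically. Take
$e=(1,\dots,1)\in\ell_p^n$. By averaging over permutations, the convex function
$\varphi\mapsto\|P_{e,\varphi}\|$ is minimized by the arithmetic mean. Its
minimum is $2-2/n$ if $p=\infty$. If $p<\infty$, the minimum tends to $C_p$
along $n=2^j$, by density of dyadic step functions. Hence $\kappa(X)\ge C_p$,
which settles the cases $p=1$ and $p=\infty$.

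Let $1<p<\infty$ and $\|e\|=\|\varphi\|=\varphi(e)=1$. Then $\varphi(x)$ is the
mean of $h=x/e$ for the probability measure with density $|e|^p$. Every real
random variable has the law of a function on $[0,1]$, so
\[
\|P_{e,\varphi}x\|^p=\mathbb{E}|h-\mathbb{E}h|^p+\int_{\{e=0\}}|x|^p
\le C_p^p\,\|x\|^p .
\]
Thus $R(X)\le C_p$, and \eqref{eq:bounds} concludes the proof.
\end{proof}

\section{Pertinence of the assumption on the norm: the example}\label{sec:ex}

In this section we prove Theorem~\ref{thm:ex}. We solve one equation
$|\nabla u|=\ell$ twice, with data $t$ and $\mu t$ on a von Koch arc
parametrized by $t$. The coefficient $\ell$ is a large constant, except near a
family of thin walls lying between the arc and the origin. The walls provide
cheap paths that lead from the arc to the points below it. We use them to show
that each solution is very close to an explicit radially increasing function.
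We then deduce exact monotonicity by shrinking almost optimal paths towards the
origin.

We shall use twice the following property of McShane's extension.

\begin{lemma}\label{lem:ext}
Let $B$ be a nonempty closed subset of a normed space, let $u:B\to\R$ be
$L$-Lipschitz, and put $\bar u(x)=\inf_{y\in B}\{u(y)+L\|x-y\|\}$.
\begin{enumerate}
\item[(i)] $|\nabla\bar u|=L$ outside $B$.
\item[(ii)] Let $z\in B$ and $0\le L'<L$. If $u(z)-u(y)\le L'\|z-y\|$ for all
$y\in B$, then $|\nabla\bar u|(z)$ equals the slope of $u$ at $z$ in the metric
space $B$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $\bar u$ is an $L$-Lipschitz extension of $u$. For (i), move from
$x$ towards an almost minimizing $y$. For (ii), let $a\le L'$ be the slope in
$B$, and let $a<a'<L$. If $\bar u(x)<u(z)$, only points $y$ with
$u(y)+L\|x-y\|\le u(z)$ matter in the infimum. They satisfy
$(L-L')\|x-y\|\le L'\|x-z\|$. For $x$ close to $z$ they are therefore close to
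$z$, and
\[
u(z)-u(y)-L\|x-y\|\le a'\|z-y\|-L\|x-y\|\le a'\|z-x\|.
\]
Hence $|\nabla\bar u|(z)\le a$. The reverse inequality is obvious.
\end{proof}

\subsection{Directions and parameters}

Fix $\mu\in(\mu_0,\kappa(X))$ and a unit vector $e$ such that
$\|P_{e,\varphi}\|>\mu$ whenever $\varphi(e)=1$. This property of the norm is
used only in the next lemma.

\begin{lemma}\label{lem:dir}
There are a subspace $H$ of finite dimension at least $2$, with $e\notin H$, and
a simplex in $H$ with $0$ in its interior, whose vertices $w_1,\dots,w_\nu$ have
the following property. The functions
\[
N_{i,\xi}(\beta)=\max\{\lambda+\beta\lambda':\
\|\lambda w_i+\lambda'(e+\xi)\|\le1\}\qquad(\xi\in H,\ \beta\in\R)
\]
satisfy $N_{i,0}(0)>\mu N_{i,0}(1)$ for every $i$.
\end{lemma}

\begin{proof}
Consider the open cone
\[
S=\{z\in X:\ \mu\|z-se\|<\|z\|\ \text{ for some }s>0\}.
\]
It contains $e$ and does not contain $0$. If $z\in S$, the convex function
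$s\mapsto\|z+se\|$ is increasing on $[0,\infty)$. It follows that
$S+\R_+e\subset S$ and $S\cap(-S)=\emptyset$.

Suppose that $0\notin\conv S$. Then some $\varphi\in X^*$ with $\varphi(e)=1$ is
positive on $S$. For $z\in\ker\varphi$ we have $\pm z\notin S$, so
$\|z\|\le\mu\|z+se\|$ for all $s\in\R$. This means $\|P_{e,\varphi}\|\le\mu$,
contrary to the choice of $e$.

Hence there are $z_1,\dots,z_\nu\in S$ with sum $0$. Take $\nu$ minimal; then
$\nu\ge3$. We claim that there is no relation $\sum a_iz_i=\lambda e$ with
$\lambda\ge0$ and the $a_i$ not all equal. Indeed, after subtracting a constant
from the $a_i$, rescaling and relabelling, we could assume
$a_1=\min a_i=0$ and $\max a_i=1$. Then
\[
(z_1+\lambda e)+\sum_{i\ge2}(1-a_i)z_i=0
\]
would be a shorter vanishing sum of elements of $S$. By the claim, the span $H$
of the $z_i$ has dimension $\nu-1$ and does not contain $e$. Moreover, any
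positive multiples of the $z_i$ are the vertices of a simplex in $H$ with $0$ in
its interior.

Choose $\varphi_i\in X^*$ of norm one with $\varphi_i(z_i)=\|z_i\|$. Since
$z_i\in S$, we have $\varphi_i(e)>0$. Let $w_i$ be the positive multiple of
$z_i$ with $\|w_i\|=\varphi_i(e)$. Then
$\varphi_i(\lambda w_i+\lambda'e)=\|w_i\|(\lambda+\lambda')$, so
$N_{i,0}(1)=1/\|w_i\|$. On the other hand,
$N_{i,0}(0)=1/\dist(w_i,\R e)>\mu/\|w_i\|$.
\end{proof}

\begin{example}
In $\ell_\infty^3$ let $e=(1,1,1)$. The three permutations $z_i$ of $(2,-1,-1)$
have sum $0$, with $\|z_i\|=2$ and $\|z_i-e/2\|=3/2$. They can be used for every
$\mu\in(1,4/3)$.
\end{example}

The function $N_{i,\xi}(\beta)$ is positive, continuous in $(\xi,\beta)$ and
convex in $\beta$. By Lemma~\ref{lem:dir} we can fix $\alpha\in(0,1/4)$ and
$c_0\in(0,1/2)$ such that, whenever $\|\xi\|\le c_0$ and $|\omega-1|\le c_0$,
each $N=N_{i,\xi}$ satisfies
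\begin{equation}\label{eq:N}
N(\alpha\omega)\ge\mu N(\omega),\qquad
\mu N(\alpha\omega)\ge N(\alpha^2\omega),\qquad
N(2\alpha)\ge N(1)+c_0 .
\end{equation}
By convexity, the last inequality implies that
\begin{equation}\label{eq:sub}
\text{all subgradients of $N$ at points of $[0,2\alpha]$ are at most }-c_0 .
\end{equation}
Fix a Euclidean norm $|\cdot|$ on $H$ whose ball of radius $2$ lies in
$\conv\{\alpha w_i\}$.

Next choose $\theta\in[\cos(\pi/8),1)$ close to $1$, and then $b>0$ small. Put
\[
\rho=\frac1{2\theta},\qquad b_k=b\,\theta^k,\qquad r_k=1-b_k
\qquad(k\ge-1\text{ real}).
\]
We require $\rho\le\theta^8$ and $r_{-1}\ge3/4$. We also require, for $k\ge0$,
$\|\xi\|\le c_0$ and $r\in[r_{k-1},r_{k+2}]$, that $\omega=r(1-r)/b_k$ satisfy
\begin{equation}\label{eq:omega}
|\omega-1|\le c_0,\qquad\text{and that}\quad
r\mapsto N_{i,\xi}(\alpha\omega)/r\quad\text{be nondecreasing}.
\end{equation}
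The last requirement holds for small $b$. Indeed, by \eqref{eq:sub} the
logarithmic derivative of this function is at least $c(2r-1)/b_k-1/r$ almost
everywhere, with $c>0$ independent of $b$.

The final parameter is $\eps\in(0,1)$, which will be decreased finitely many
times. Put
\[
\tau=b\eps,\qquad\eps_k=\eps\rho^k,\qquad\text{so that}\quad
\eps_k\le\eps\theta^{8k}\quad\text{and}\quad\eps_k\le2\eps_{k+1}.
\]
From now on, $c$ and $C$ denote positive constants that may depend on all the
earlier choices, but \emph{not on $\eps$ or $k$}.

\subsection{The arc and its approximations}

Identify a plane of $(H,|\cdot|)$ with $\mathbb{C}$. Write
$\theta=\cos\vartheta$, with $0<\vartheta\le\pi/8$, and let
$a=\frac12(1+\mathrm{i}\tan\vartheta)$, so that $|a|=\rho$. Consider the
similarities $S_0(z)=a\bar z$ and $S_1(z)=a+(1-a)\bar z$. On $[0,1]$ define
$K_0(t)=t$ and
\[
K_{k+1}(t)=\begin{cases}S_0(K_k(2t)),&t\le1/2,\\
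S_1(K_k(2t-1)),&t\ge1/2.\end{cases}
\]
Both similarities map the triangle $\conv\{0,1,a\}$ into itself. The polygon
$K_k$ has speed $\theta^{-k}$. It converges to a von Koch curve $K$, with
$|K_k-K|\le\rho^k$. Define $\sigma\in(0,1)$ by $2^{-\sigma}=\rho$.

\begin{lemma}\label{lem:koch}
For $t,t'\in[0,1]$ and $|j-k|\le1$,
\[
|K_j(t)-K_k(t')|\ge\tfrac14|t-t'|,\qquad
|K(t)-K(t')|\ge\tfrac14|t-t'|^{\sigma}.
\]
The polygons $K_k$ and $K_{k+1}$ meet only at the vertices of $K_k$.
\end{lemma}

\begin{proof}
We have $|K_k(t)|\ge t/2$ and $|K(t)|\ge t^\sigma/2$. For $t\ge1/2$ this holds
because the real parts are at least $1/2$, and the general case follows by
scaling, as $2\rho\ge1$ and $2^\sigma\rho=1$. The symmetric bounds hold at the
endpoint $1$.

The two images of the triangle are separated at their common vertex $a$ by the
angle $\pi-4\vartheta\ge\pi/2$. So for $t\le1/2\le t'$ and $j,k\ge1$,
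\[
|K_j(t)-K_k(t')|\ge\max\{|K_j(t)-a|,\,|K_k(t')-a|\}\ge\tfrac\rho2|t-t'|,
\]
and likewise for $K$, with exponent $\sigma$. If $t,t'$ lie in the same half of
$[0,1]$, rescale and repeat. The remaining case $\min\{j,k\}=0$ follows from
$\operatorname{Re}K_0(t)=\operatorname{Re}K_1(t)=t$.

Finally, $K_k(t)=K_{k+1}(t')$ forces $t=t'$, and over each edge of $K_k$ the
pair $(K_k,K_{k+1})$ is similar to $(K_0,K_1)$.
\end{proof}

For $t\in[0,\tau]$ put $\Gamma(t)=\eps K(t/\tau)$ and
$\Gamma_k(t)=\eps K_k(t/\tau)$. Then $\Gamma_k$ has speed $1/b_k$, and
$|\Gamma_k-\Gamma|\le\eps_k$. We now replace $\Gamma_k$ by broken paths that use
only the directions $w_i$.

A \emph{track} is a map into $H$, defined on finitely many disjoint compact
subintervals of $[0,\tau]$ and affine on each of them. The images of these
intervals are its \emph{segments}. Its \emph{jumps} are the
$\|\cdot\|$-distances from the end of each segment to the start of the next. We
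need tracks of two \emph{types}, $F$ and $G$. Put $q_F=1$ and $q_G=\alpha$.

\begin{lemma}\label{lem:track}
For each integer $k\ge0$ (the \emph{generation}) and each $U\in\{F,G\}$ there is
a track $T_{k,U}$, with the following properties.
\begin{enumerate}
\item[(a)] On each interval, its velocity is $q_Uw_i/b_k$ for some $i$.
\item[(b)] On its domain, $|T_{k,U}-\Gamma|\le2\eps_k$. For each $t\in[0,\tau]$
there is $t'$ in the domain with $|t-t'|+|\Gamma(t)-\Gamma(t')|\le\eps_k$. The
norm of the initial point and the sum of the jumps are at most $\eps_k$.
\item[(c)] Distinct segments whose generations differ by at most one are
disjoint, and no segment contains $0$. For $|j-k|\le1$ and all types $U,V$,
\[
|t-t'|\le C\,|T_{j,V}(t)-T_{k,U}(t')|,\qquad t\le C\,|T_{k,U}(t)| .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Start from the edges of all the $\Gamma_k$, each slightly shortened at both
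ends. By Lemma~\ref{lem:koch}, this system of parametrized segments satisfies
(c). Each segment has positive distance from $0$ and from the finitely many
other segments of the same or an adjacent generation.

Suppose that we replace every segment by finitely many disjoint ones, and that
at equal parameters the displacement is less than a quarter of this distance.
Then (c) persists, with twice the constant, for pairs of points that come from
different segments, and for the comparison with $0$. Only pairs that come from
the same segment need to be checked. We make three such replacements.

First, replace each segment by two small translates in an orthogonal direction,
one of each type. The required inequality holds because the speed is
$1/b_k\ge1$.

Now consider a segment of type $U$ and velocity $v/b_k$, where $|v|=1$. The
vector $v$ is interior to the simplex $\conv\{q_Uw_i\}$. Since $w_1$ and $w_2$
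are independent, one of them, say $w_1$, has distance at least $c$ from $\R v$.
The vector $v$ lies between $q_Uw_1$ and a point $v'$ of the opposite facet.
Both the segment $[q_Uw_1,v']$ and this facet have distance at least $c$ from
$0$. The second replacement is by a fine zigzag with velocities $q_Uw_1/b_k$ and
$v'/b_k$. The third replaces each segment of velocity $v'/b_k$ by a fine zigzag
with velocities $q_Uw_i/b_k$, $i\ne1$. Each time, we slightly shorten the edges
of the zigzag.

If the velocities of a continuous polygonal path $T$ lie in a convex set at
distance at least $c$ from $0$, then $|T(t)-T(t')|\ge c|t-t'|$. This gives the
required inequality and the disjointness in the last two replacements. Property
(b) holds if all displacements and shortenings in generation $k$ are small
enough.
\end{proof}

\subsection{The coefficient $\ell$}

Until the last step we work in the finite-dimensional space $Y=H\oplus\R e$.
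Denote by $r$ the linear functional on $Y$ with kernel $H$ and $r(e)=1$. Points
with $r>0$ are written $r(e+\xi)$, with $\xi\in H$. Put
\[
A=e+\Gamma([0,\tau]),\qquad Z=[0,e]\cup A .
\]
Each interval $I$ of the track $T_{k,U}$ defines a \emph{wall} of generation $k$
and type $U$,
\[
Q=\{r(e+T_{k,U}(t)):\ t\in I,\ r_{k-1/3}\le r\le r_{k+4/3}\}.
\]
Its \emph{active part} is given by $r_k\le r\le r_{k+1}$. For small $\eps$ we
have $\|\xi\|\le c_0$ on all walls. The walls are pairwise disjoint trapezoids.
They are disjoint from $Z$ and accumulate only on $A$.

Let $\Sigma$ be the union of $Z$ and all the walls. Every point of $\Sigma$ has
coordinates $(t,r)$, where $t=0$ on $[0,e]$. On $\Sigma$ consider the functions
$F$ and $G$ given in these coordinates by
\[
\widehat F(t,r)=t-\frac{\alpha}{2}(1-r)^2,\qquad
\widehat G(t,r)=\mu\Big(t-\frac12(1-r)^2\Big).
\]
They are $C$-Lipschitz, because $t$ is. Indeed, Lemmas~\ref{lem:koch}
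and~\ref{lem:track}(c) cover all pairs of points, except those with one point in
generation $k$ and the other in $A$ or in a generation at least $k+2$. For such
a pair, $|r-r'|\ge c\theta^k\ge c\eps_k$, while
\[
|t-t'|\le C|\Gamma(t)-\Gamma(t')|\le C(|\xi-\xi'|+\eps_k).
\]

Consider a point $r(e+\xi)$ of a wall of generation $k$ and type $U$. On a
tangent vector $\lambda w_i+\lambda'(e+\xi)$ we have
\begin{equation}\label{eq:diff}
dt=\frac{b_k}{q_Ur}\,\lambda,\qquad dr=\lambda' .
\end{equation}
Put $\omega=r(1-r)/b_k$ and $N=N_{i,\xi}$. Up to the common factor $b_k/(q_Ur)$,
the norms of $dF$ and $dG$ on the tangent plane are
\[
N(\alpha\omega)\ \text{ and }\ \mu N(\omega)\quad\text{if }U=F,\qquad
N(\alpha^2\omega)\ \text{ and }\ \mu N(\alpha\omega)\quad\text{if }U=G .
\]
By \eqref{eq:N}, the larger one is the norm of $dU$, which we denote by $m$. It
satisfies $c\theta^k\le m\le C\theta^k$, and by \eqref{eq:omega} it is
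nondecreasing in $r$.

Let $(\lambda,\lambda')$ attain the maximum defining $N(\alpha\omega)$. Then
$\lambda'$ is a subgradient of $N$ at $\alpha\omega$. So $\lambda'\le-c_0$ by
\eqref{eq:sub}, and $\lambda=N(\alpha\omega)-\alpha\omega\lambda'>0$. Reversing
the corresponding vector, we obtain a tangent vector $v$ with
\begin{equation}\label{eq:v}
\|v\|=1,\qquad dU(v)=-m,\qquad dt(v)<0,\qquad dr(v)\ge c_0 .
\end{equation}

Denote by $\lip h(x)$ the limit of the Lipschitz constants of $h$ on balls
shrinking to $x$. It is an upper semicontinuous function of $x$. By
\cite[Theorem 1.1]{DGP}, a Lipschitz function on a subset of a metric space has
an extension to the whole space that preserves $\lip$ at every point of the
subset and increases the Lipschitz constant by an arbitrarily small amount. We
thus extend $F$ and $G$ to $L_0$-Lipschitz functions on $Y$ with
\[
\max\{\lip F,\lip G\}\le m\le L_0\qquad\text{on every wall}.
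\]
Here $L_0$ does not depend on $\eps$. Put $L=L_0+2$.

We now thicken the walls. Let $Q$ be the wall of generation $k$ over the segment
$B_Q\subset H$. Using the Euclidean distance in $H$, set
\[
\Omega_Q=\{r(e+\xi):\ \dist(\xi,B_Q)\le\delta_Q,\
r_{k-1/3}\le r\le r_{k+4/3}\}.
\]
On $\Omega_Q$ define $\widetilde m(r(e+\xi))=m(r(e+\pi\xi))+\eps_k$, where $\pi$
is the nearest point map onto $B_Q$. This function is continuous and
nondecreasing in $r$. Choose $\delta_Q\in(0,\eps_k]$ so small that the sets
$\Omega_Q$ are disjoint from each other and from $Z$, and that
\[
\max\{\lip F,\lip G\}\le\widetilde m\qquad\text{on }\Omega_Q .
\]
This is possible by upper semicontinuity and compactness. Let $\Omega_k$ be the
union of the sets $\Omega_Q$ of generation $k$.

Let $h_k$ be the continuous function equal to $1$ on $[r_k,r_{k+1}]$, equal to
$0$ outside $(r_{k-1/3},r_{k+4/3})$, and affine on the two remaining intervals.
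Put
\[
h_Q(r(e+\xi))=\big(1-\dist(\xi,B_Q)/\delta_Q\big)^+\,h_k(r),
\]
and define
\[
\ell=\begin{cases}
\widetilde m+(L-\widetilde m)\,\eps_k^{\,h_Q}
&\text{on each $\Omega_Q$ of generation }k,\\
L&\text{elsewhere in }Y.
\end{cases}
\]

\begin{lemma}\label{lem:ell}
For small $\eps$ the following hold.
\begin{enumerate}
\item[(a)] $\ell$ is positive, continuous on $Y\setminus A$, and
$\max\{\lip F,\lip G\}\le\ell\le L$.
\item[(b)] $\ell\ge c\theta^k$ on $\{r\le r_{k+2}\}$, and $\ell\le m+C\eps_k$
on the active parts of generation $k$.
\item[(c)] If $y\in\Omega_k$ and $0<\delta\le\eps_k^{1/4}$, then
\[
\ell((1-\delta)y)\le\ell(y)+2\delta\,\eps_k^{-1/4}
\big(\ell(y)-\widetilde m(y)\big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Assertions (a) and (b) follow from the definitions. For (c), let
$y\in\Omega_Q$, $s=1-\delta$ and $\chi=\eps_k^{\,h_Q}$. Since
$\theta^{-k}\le\eps_k^{-1/8}$, for small $\eps$ we have
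\[
|\log\chi(sy)-\log\chi(y)|\le C\theta^{-k}|\log\eps_k|\,\delta
\le\delta\eps_k^{-1/4}\le1 .
\]
Hence $\chi(sy)\le(1+2\delta\eps_k^{-1/4})\chi(y)$. Moreover,
\[
\ell(sy)\le\widetilde m(y)+(L-\widetilde m(y))\,\chi(sy).
\]
If $sy\in\Omega_Q$, this follows from $\widetilde m(sy)\le\widetilde m(y)$.
Otherwise the right-hand side equals $L$. The two inequalities give (c).
\end{proof}

\subsection{The two solutions}

Let $D(x,y)$ be the infimum of the arclength integrals $\int_\gamma\ell$ over
the polygonal paths $\gamma$ from $x$ to $y$ in $Y$. For $U\in\{F,G\}$ define
\begin{equation}\label{eq:u}
u(x)=u_U(x)=\min_{z\in Z}\{U(z)+D(z,x)\}.
\end{equation}
Then $|u(x)-u(y)|\le D(x,y)\le L\|x-y\|$. Since $\lip U\le\ell$, we have
\[
u\ge U\ \text{ on }Y,\qquad u=U\ \text{ on }Z .
\]
A path $\gamma$ from $z\in Z$ to $x$ is \emph{$\eta$-optimal} if
$U(z)+\int_\gamma\ell\le u(x)+\eta$. If such a path is cut at a point $y$, its
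initial part is $\eta$-optimal for $y$, and its final part $\gamma'$ satisfies
\begin{equation}\label{eq:dp}
u(y)+\int_{\gamma'}\ell\le u(x)+\eta .
\end{equation}

\begin{lemma}[approximation]\label{lem:approx}
For every integer $k\ge0$, every $t\in[0,\tau]$ and every $r\in[r_{k-1},1]$,
\begin{equation}\label{eq:approx}
\big|u\big(r(e+\Gamma(t))\big)-\widehat U(t,r)\big|\le C\eps_k .
\end{equation}
Moreover, $u-U\le C\eps_k$ on $\Omega_k$.
\end{lemma}

\begin{proof}
Let $W_k$ be the union of the active parts of generation $k$ and type $U$, and
put $E_k=\max_{W_k}(u-U)\ge0$. The function $u-U$ is $2L$-Lipschitz and vanishes
on $A$, so $E_k\to0$.

Let $J(t)\in[0,\eps_k]$ be the sum of the jumps of $T_{k,U}$ that precede $t$.
For a large constant $C_1$, let $x=(t,r)$ maximize
\[
\Theta=u-U+C_1\eps_k\,r-3LJ(t)\qquad\text{on }W_k .
\]
Suppose that $r<r_{k+1}$ and that $t$ is not the left endpoint of its interval.
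With $v$ as in \eqref{eq:v}, the point $x+hv$ lies in the same active part for
small $h>0$. By Lemma~\ref{lem:ell}(b),
\[
\Theta(x+hv)-\Theta(x)\ge\big(m(x)-\ell(x)+C_1c_0\eps_k\big)h+o(h)>0,
\]
which is impossible.

Suppose next that $t$ is the left endpoint of an interval other than the first.
Pass to the right endpoint of the preceding interval, keeping $r$ fixed. Then
$u-U$ decreases by at most $2L$ times the jump, while $-3LJ$ increases by $3L$
times the jump. The jump is positive, so this is impossible too.

Thus either $r=r_{k+1}$, or $t$ is the first point of the domain. By
Lemma~\ref{lem:track}(b), the point $x$ is then within $C\eps_k$ of $W_{k+1}$ or
of $[0,e]$. It follows that $E_k\le E_{k+1}+C\eps_k$, and summing gives
$E_k\le C\eps_k$.

If $r\in[r_j,r_{j+1}]$ with $j\ge0$, the point $r(e+\Gamma(t))$ is within
$C\eps_j$ of a point $(t',r)$ of $W_j$ with $|t-t'|\le\eps_j$. This gives
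\eqref{eq:approx} for such $r$. For $r\in[r_{-1},r_0]$ compare instead with
$re\in Z$, and for $r=1$ the left-hand side is zero. Finally, each point of
$\Omega_k$ is within $C\eps_k$ both of a wall point $(t,r)$ and of
$r(e+\Gamma(t))$. This proves the last assertion.
\end{proof}

\begin{proposition}[monotonicity]\label{prop:mono}
For small $\eps$, the function $u$ is strictly star-shaped on $Y$.
\end{proposition}

\begin{proof}
Let $x\in Y$, $0<\delta\le\eps^{1/4}$ and $s=1-\delta$. Let $n$ be the largest
integer with $\delta\le\eps_n^{1/4}$, so that $\eps_n\le2\delta^4$. Take an
$\eps_n$-optimal path $\gamma$ from some $z\in Z$ to $x$. Let $y_0$ be its last
point in the compact set $Z\cup\bigcup_{k>n}\Omega_k$, let $\gamma_0$ be its part
from $y_0$ to $x$, and put $\Lambda=\int_{\gamma_0}\ell$.

The path $s\gamma_0$ joins $sy_0$ to $sx$, at the cost
$s\int_{\gamma_0}\ell(s\,\cdot)$. Outside the sets $\Omega_k$ we have
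$\ell(sy)\le L=\ell(y)$. Therefore \eqref{eq:dp} and Lemma~\ref{lem:ell}(c) give
\begin{equation}\label{eq:shrink}
u(sx)-u(x)\le\eps_n+\big[u(sy_0)-u(y_0)\big]-\delta\Lambda+\delta\mathcal{E},
\end{equation}
where
\[
\mathcal{E}=2\sum_{k\le n}\eps_k^{-1/4}
\int_{\gamma_0\cap\Omega_k}(\ell-\widetilde m).
\]

\emph{The error term.} Suppose that $\gamma_0$ meets $\Omega_k$. Let $y$ be its
last point there, and let $\gamma_y$ be the part of $\gamma$ from $z$ to $y$.
The function $\ell-\lip U$ is nonnegative, and it dominates $\ell-\widetilde m$
on $\Omega_k$. By Lemma~\ref{lem:approx}, for $k\le n$,
\[
\int_{\gamma_0\cap\Omega_k}(\ell-\widetilde m)
\le\int_{\gamma_y}(\ell-\lip U)\le u(y)+\eps_n-U(y)\le C\eps_k .
\]
So either $\mathcal{E}=0$, or there is a least $j\le n$ such that $\gamma_0$
meets $\Omega_j$, and
\begin{equation}\label{eq:err}
\mathcal{E}\le C\eps_j^{3/4}\le C\eps^{3/4}\theta^{6j}.
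\end{equation}

\emph{The initial point.} If $y_0=re\in[0,e]$, the formula for $U$ gives
\begin{equation}\label{eq:ray}
u(sy_0)-u(y_0)\le-\alpha\,\delta\,r(1-r)\le0 .
\end{equation}
Otherwise $y_0$ is within $C\eps_n$ of a point $r(e+\Gamma(t))$ with
$r\in[r_n,1]$. Since $\delta\le\eps^{1/4}\theta^{2n}$, we have $sr\ge r_{n-1}$
for small $\eps$. As $\widehat U$ increases with $r$, estimate
\eqref{eq:approx} yields $u(sy_0)-u(y_0)\le C\eps_n$.

\emph{Absorbing the error.} We claim that
\begin{equation}\label{eq:mono}
u(sx)-u(x)\le-\tfrac12\delta\Lambda+C\delta^4 .
\end{equation}
This is clear if $\mathcal{E}=0$. Otherwise consider the slab
$\{r_{j-1}\le r\le r_{j+2}\}$. There are three cases.
\begin{enumerate}
\item[(1)] The path $\gamma_0$ is not contained in the slab. Since it meets
$\Omega_j$, it has length at least $c\theta^j$ inside the slab, where
$\ell\ge c\theta^j$. Thus $\Lambda\ge c\theta^{2j}$, and \eqref{eq:err} gives
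$\mathcal{E}\le\Lambda/2$ for small $\eps$.
\item[(2)] The path lies in the slab and $y_0\in[0,e]$. By \eqref{eq:ray}, the
bracket in \eqref{eq:shrink} is at most $-c\delta\theta^j$. This absorbs
$\delta\mathcal{E}$ for small $\eps$.
\item[(3)] The path lies in the slab and $y_0\notin[0,e]$. Then
$y_0\in\Omega_k$ with $n<k\le j+2$. Hence $\eps_j\le2\eps_n$ and
$\delta\mathcal{E}\le C\delta^4$.
\end{enumerate}
This proves \eqref{eq:mono}. Neither $C$ nor the conditions on $\eps$ depend on
$x$ or $\delta$.

Given $\lambda\in(0,1)$ and a large integer $p$, apply \eqref{eq:mono} $p$ times
with $s=\lambda^{1/p}$. We get
$u(\lambda x)\le u(x)+Cp(1-\lambda^{1/p})^4$. Letting $p\to\infty$ shows that
$u$ is star-shaped.

If $x\notin Z$, then $\Lambda$ stays bounded away from zero as $\delta\to0$, so
$u(sx)<u(x)$ for $s$ close to $1$. A radial segment on which $u$ is constant must
therefore lie in $Z$, hence in $[0,e]$. But $u=U$ is strictly increasing there.
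\end{proof}

We now fix $\eps$.

\begin{lemma}[slopes]\label{lem:slopes}
The functions $f_0=\min\{u_F,u_G\}$ and $g_0=u_G$ have the same slope at every
point of $Y$. It vanishes exactly on $\{0\}\cup A$.
\end{lemma}

\begin{proof}
\emph{Points outside $Z$.} Both functions have the form \eqref{eq:u}, with data
$\min\{F,G\}$ and $G$ respectively. Let $x\notin Z$. Since $\ell$ is continuous
at $x$, integration along segments shows that both slopes are at most $\ell(x)$.
For small $h>0$, an $h^2$-optimal path to $x$ has a last point $y$ with
$\|y-x\|=h$. By \eqref{eq:dp}, the function drops by at least $h\ell(x)-o(h)$
from $x$ to $y$. So both slopes equal $\ell(x)>0$.

\emph{Points of $[0,e)$.} Here $u_G=G<F=u_F$, because $\mu>\alpha$. Hence
$f_0=g_0$ in a neighbourhood of each such point. The common slope is zero at the
origin, which is a minimizer. At the other points it is positive, by the formula
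for $G$.

\emph{Points of $A$.} Let $z=e+\Gamma(t)$. It suffices to show that
$|\nabla u|(z)=0$ for $u=u_F$ and $u=u_G$. Outside the compact set
$\Omega=Z\cup\bigcup_k\Omega_k$ we have $\ell=L$. Cutting almost optimal paths
at their last point in $\Omega$, we obtain
\begin{equation}\label{eq:mcshane}
u(x)=\min_{y\in\Omega}\{u(y)+L\|x-y\|\}\qquad(x\in Y).
\end{equation}
Also $u(z)-u(y)\le U(z)-U(y)\le L_0\|z-y\|$ for every $y$. By
Lemma~\ref{lem:ext}(ii), we may compute the slope within $\Omega$.

Let $y\to z$ in $\Omega$, and put $h=\|y-z\|$. If $y\in\Omega_k$, then
$h\ge c\theta^k$, so $\eps_k=O(h^8)$. By Lemma~\ref{lem:approx} there are
$t'$ and $r$ with
\[
y=r(e+\Gamma(t'))+o(h),\qquad u(y)=\widehat U(t',r)+o(h).
\]
For $y\in Z$ the same holds without error terms. It follows that $1-r=O(h)$ and
$|\Gamma(t)-\Gamma(t')|=O(h)$. Lemma~\ref{lem:koch} then gives
$|t-t'|=O(h^{1/\sigma})=o(h)$. Hence
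$u(y)-u(z)=\widehat U(t',r)-\widehat U(t,1)+o(h)=o(h)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ex}]
The functions $f_0\le g_0$ are $L$-Lipschitz and strictly star-shaped on $Y$. By
\eqref{eq:mcshane} they are bounded below by $L\|x\|-C$. Both equal $-\mu/2$ at
the origin. At $\bar x=e+\Gamma(\tau)$ their values are $\tau$ and $\mu\tau$.

We first note that $f_0=g_0$ on $\{f_0\le0\}$. Indeed, if $u_F(x)\le0$, the
minimum in \eqref{eq:u} is attained at a point $z$ with $F(z)\le0$. Such a point
lies in $[0,e]$, where $G\le F$, so $u_G(x)\le u_F(x)$. In particular,
$\{f_0\le0\}=\{g_0\le0\}$.

For $\eta\in(0,1)$ put
\[
f_1=\max\{f_0,\eta f_0\}+\frac{\eta\mu}{2},\qquad
g_1=\max\{g_0,\eta g_0\}+\frac{\eta\mu}{2}.
\]
This multiplies both slopes by $\eta$ on $\{f_0\le0\}$ and leaves them unchanged
elsewhere. The new functions vanish at $0$, and they are still $L$-Lipschitz and
strictly star-shaped. For small $\eta$,
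\[
\frac{g_1(\bar x)}{f_1(\bar x)}=\frac{\mu\tau+\eta\mu/2}{\tau+\eta\mu/2}>\mu_0 .
\]

Finally, for $x\in X$ define
\[
f(x)=\min_{y\in Y}\{f_1(y)+2L\|x-y\|\},\qquad
g(x)=\min_{y\in Y}\{g_1(y)+2L\|x-y\|\}.
\]
These are Lipschitz extensions of $f_1$ and $g_1$, bounded below by $L\|x\|-C$.
By Lemma~\ref{lem:ext}, their slopes are unchanged on $Y$ and equal $2L$ outside
$Y$. So the slopes agree everywhere, and the critical set is $\{0\}\cup A$. If
$x\ne0$, if $y$ attains the minimum defining $f(x)$, and if $0\le s<1$, then
\[
f(sx)\le f_1(sy)+2Ls\|x-y\|<f_1(y)+2L\|x-y\|=f(x).
\]
The same holds for $g$, so both functions are strictly star-shaped.
\end{proof}

\bigskip

\noindent\textit{Final conclusion}. For continuous star-shaped functions with
finite slope on a Hilbert space or a normed plane, both the compactness and the
condition on the critical set can be removed from Theorem~\ref{thm:DS}. For every
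non-Euclidean norm on $\R^n$, $n\ge3$, the latter condition cannot be removed,
even for Lipschitz functions with compact sublevel sets that increase strictly
along every ray. Two questions are not settled here. One is the exact value of
$\Delta(X)$ in spaces where the bounds in \eqref{eq:bounds} differ. The other is
whether \eqref{eq:imp} can fail, for some norm, when both functions are
quasiconvex with a common minimizer.

\end{document}
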